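# A short proof of global convergence of an augmented Lagrangian method under lower constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear program with continuously differentiable data, and a safeguarded augmented Lagrangian method whose iterates satisfy some of the equality constraints exactly. Andreani, Couto, Ferreira, Haeser, and Prudente proved that, when these constraints have linearly independent gradients, a feasible limit point satisfying lower-RCPLD, lower-CRSC, or lower quasinormality is a Karush–Kuhn–Tucker point. In the last case, the multipliers are also bounded along the convergent subsequence. Their proof transfers each hypothesis to a Riemannian manifold and invokes the convergence theory available there. We prove all three cases by one elementary argument. We project out a family of gradients of constant rank, chosen according to the hypothesis, and show that the remaining coefficients can be taken bounded. The proof is self-contained, and its only tools are the formula for an orthogonal projector, Carathéodory's lemma for cones, and the Bolzano–Weierstrass theorem.

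**Key words.** safeguarded augmented Lagrangian method, lower-level constraints, constraint qualifications, constant rank, quasinormality

**MSC codes.** 49M37, 65K05, 90C30, 90C46

## 1. Introduction

This paper gives a short proof of the global convergence theorem of Andreani, Couto, Ferreira, Haeser, and Prudente [3]. The theorem concerns the problem

$$\underset{q\in\mathbb R^n}{\text{minimize}}\ f(q)\quad\text{subject to}\quad h(q)=0,\quad H(q)=0,\quad G(q)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^t$, $H:\mathbb R^n\to\mathbb R^s$, and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^1$. As in [1], the constraints are divided into two levels. The method keeps its iterates in the lower-level set $\mathbb M:=\{q\mid h(q)=0\}$. On this set it seeks approximate stationary points of the partial augmented Lagrangian

$$\mathbb L_\rho(q,\lambda,\mu):=f(q)+\frac\rho2\Big(\Big\|H(q)+\frac\lambda\rho\Big\|^2+\Big\|\Big[G(q)+\frac\mu\rho\Big]_+\Big\|^2\Big). \tag{1.2}$$

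A feasible limit point of such a method need not satisfy the Karush–Kuhn–Tucker (KKT) conditions unless a constraint qualification holds. Three standard choices are the *relaxed constant positive linear dependence* condition (RCPLD) [7], which refines the CPLD condition of [12], the *constant rank of the subspace component* condition (CRSC) [8], and *quasinormality* (QN) [9]. The main result of [3] is that these conditions need only be tested at points of $\mathbb M$. The resulting weaker conditions are called lower-RCPLD, lower-CRSC, and lower-QN.

The proof in [3] regards $\mathbb M$ as a Riemannian manifold. Theorems 4.1, 4.4, 4.5, and 4.7 of that paper translate the optimality conditions and the three hypotheses into intrinsic ones. The convergence arguments themselves are imported from [2] and [13].

The manifold structure is not the only way to handle a lower-level set. Approximate stationarity along sequences in an abstract set is studied in [10, 11]. The closest subsequent work is the preprint of Andreani, Haeser, da Rosa, and Santos [5], which develops constant rank and quasinormality conditions for general lower-level constraints. We therefore claim no priority for dispensing with the manifold. We know [5] only through its abstract, so the comparison below does not cover its proofs.

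The shortest route that we know from existing arguments is to repeat the Euclidean proofs along a sequence in $\mathbb M$. This requires three separate proofs. For RCPLD, one re-expands the equality terms in a basis and applies an extension of Carathéodory's lemma that retains this basis [7]; see [10, Lemma 2.7] for a version with an abstract set. For CRSC, the argument of [8] passes through an auxiliary constraint qualification, the constant positive generator condition. Quasinormality has its own argument [4].

Our observation is that one projection merges these proofs. The Riemannian gradient removes the multipliers of $h$ by projecting out the gradients of $h$. The same can be done for any family of gradients of constant rank whose span, at the limit point, lies in the polar of the linearized cone. Each of the three hypotheses specifies such a family, which is empty for lower-QN. After the projection, a single limit leads to a relation that each hypothesis excludes directly. No transfer theorem, re-expansion in a basis, extended Carathéodory lemma, or auxiliary constraint qualification is needed.

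The individual devices are known. The normalization of unbounded multipliers and the use of Carathéodory's lemma are standard [1, 7, 12]. Treating the inequalities of the subspace component as equalities is the idea of [8]. The properties of the iterates in Lemma 3.2 go back to [1, 4]. Our contribution is the common argument in Theorem 3.1.

Subsection 1.1 records two facts from linear algebra. Section 2 states the algorithm and the hypotheses. Section 3 contains the whole convergence proof. Section 4, which is not needed for convergence, recovers the equivalences of [3] between lower and intrinsic conditions. Section 5 concludes the paper.

### 1.1. Notation, terminology, and basic results

We write $\|\cdot\|$ for the Euclidean norm and $[u]_+$ for the componentwise positive part of $u$. The gradient of a scalar function $\varphi$ is $\varphi'$. For a vector function, $\varphi'$ is the matrix whose columns are the gradients of the components. Families of vectors may contain repetitions. The empty family is linearly independent and spans $\{0\}$.

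**Lemma 1.1.** *Let $u_i^k\to u_i$ in $\mathbb R^n$ for $i$ in a finite set, and put $V_k:=\operatorname{Span}(u_i^k)_i$ and $V:=\operatorname{Span}(u_i)_i$. If $\dim V_k=\dim V$ for large $k$, then the orthogonal projector onto $V_k^\perp$ converges to the orthogonal projector onto $V^\perp$.*

*Proof.* We may assume $V\neq\{0\}$. Let the columns of $U$ be a basis of $V$ selected from the $u_i$, and form $U_k$ from the corresponding $u_i^k$. For large $k$, the columns of $U_k$ are linearly independent, so they form a basis of $V_k$. The projector onto $V_k^\perp$ is then $I-U_k(U_k^\top U_k)^{-1}U_k^\top$, and $U_k\to U$. ∎

**Lemma 1.2** (Carathéodory). *A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.*

*Proof.* Take a nonnegative representation with the fewest positive coefficients. If the vectors used were dependent, adding a suitable multiple of a relation among them would make one coefficient zero and keep the others nonnegative. ∎

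## 2. Preliminaries

This section restates the setting of [3], with one symbol for all the constraints.

### 2.1. The problem and the algorithm

Write $c:=(h,H,G)$, and label the components of $h$, $H$, and $G$ by disjoint sets $\mathcal T$, $\mathcal S$, and $\mathcal I$. The equalities are indexed by $\mathcal E:=\mathcal T\cup\mathcal S$, and the penalized constraints by $\mathcal U:=\mathcal S\cup\mathcal I$. For $y=(\eta,\lambda,\mu)$, the gradient of the Lagrangian is

$$L'(q,y):=f'(q)+\sum_i y_i\,c_i'(q).$$

Let $\Omega$ be the feasible set of (1.1). For a fixed $p\in\Omega$, let $\mathcal A:=\{j\in\mathcal I\mid c_j(p)=0\}$ and

$$Y:=\{y\mid y_j\ge0\text{ for }j\in\mathcal A,\ \ y_j=0\text{ for }j\in\mathcal I\setminus\mathcal A\},\qquad C:=\Big\{\sum_i y_i\,c_i'(p)\ \Big|\ y\in Y\Big\}.$$

The convex cone $C$ is the polar of the linearized cone, denoted by $\mathcal L(p)^\circ$ in [3]. A *Lagrange multiplier* at $p$ is a vector $y\in Y$ with $L'(p,y)=0$. Thus $p$ is a *KKT point* exactly when $-f'(p)\in C$.

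Let $\operatorname{Proj}_q$ be the orthogonal projector onto $\operatorname{Ker}h'(q)^\top$. The standing assumption of [3] is

**(H1)** the columns of $h'(q)$ are linearly independent for every $q$.

Under (H1), $\mathbb M$ is a submanifold and $\operatorname{grad}\varphi(q):=\operatorname{Proj}_q\varphi'(q)$ is the Riemannian gradient. The following method is then [3, Algorithm 2.2]. We assume (H1) only where we say so.

**Algorithm 2.1.** Safeguarded augmented Lagrangian method with iterates in $\mathbb M$.

- **Step 0.** Fix $\tau\in[0,1)$, $\theta>1$, $\rho_1>0$, nonnegative tolerances $\epsilon_k\to0$, and a bounded box $D:=[\lambda_{\min},\lambda_{\max}]^s\times[0,\mu_{\max}]^m$. Choose $(\bar\lambda^1,\bar\mu^1)\in D$ and set $k=1$.
- **Step 1.** Find $p^k\in\mathbb M$ with $\|\operatorname{Proj}_{p^k}\mathbb L'_{\rho_k}(p^k,\bar\lambda^k,\bar\mu^k)\|\le\epsilon_k$. Stop with failure if none is found.
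- **Step 2.** Set $\lambda^k:=\bar\lambda^k+\rho_kH(p^k)$ and $\mu^k:=[\bar\mu^k+\rho_kG(p^k)]_+$.
- **Step 3.** Set $\nu^k:=(\mu^k-\bar\mu^k)/\rho_k$ and $r_k:=\max\{\|H(p^k)\|_\infty,\|\nu^k\|_\infty\}$. If $k=1$ or $r_k\le\tau r_{k-1}$, let $\rho_{k+1}:=\rho_k$. Otherwise let $\rho_{k+1}:=\theta\rho_k$.
- **Step 4.** Choose $(\bar\lambda^{k+1},\bar\mu^{k+1})\in D$, increase $k$ by one, and return to Step 1.

By (1.2), the vector projected in Step 1 is $v^k:=f'(p^k)+H'(p^k)\lambda^k+G'(p^k)\mu^k$. The difference $\operatorname{Proj}_{p^k}v^k-v^k$ equals $h'(p^k)\eta^k$ for some $\eta^k$, which is unique under (H1). The *dual sequence* $y^k:=(\eta^k,\lambda^k,\mu^k)$ therefore satisfies

$$\|L'(p^k,y^k)\|\le\epsilon_k. \tag{2.1}$$

### 2.2. Lower strict constraint qualifications

For an index set $\mathcal N$, let $c'_{\mathcal N}(q)$ be the family $(c_i'(q))_{i\in\mathcal N}$. It is *positive-linearly dependent* if it satisfies a nontrivial linear relation whose coefficients with index in $\mathcal I$ are nonnegative. The phrase *near $p$ in $\mathbb M$* means at every point of $\mathbb M$ in some ball centered at $p$.

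**Definition 2.1** ([3, Definitions 3.2–3.4]). Let $p\in\Omega$ and $\mathcal J^-:=\{j\in\mathcal A\mid -c_j'(p)\in C\}$. The point $p$ satisfies

1. *lower-CRSC* if $c'_{\mathcal E\cup\mathcal J^-}$ has constant rank near $p$ in $\mathbb M$;
2. *lower-RCPLD* if $c'_{\mathcal E}$ has constant rank near $p$ in $\mathbb M$ and the following holds for a set $\mathcal B\subset\mathcal E$ indexing a basis of $\operatorname{Span}c'_{\mathcal E}(p)$: whenever $\mathcal J\subset\mathcal A$ and $c'_{\mathcal B\cup\mathcal J}(p)$ is positive-linearly dependent, $c'_{\mathcal B\cup\mathcal J}$ is linearly dependent near $p$ in $\mathbb M$;
3. *lower-QN* if there is no $z\in Y\setminus\{0\}$ such that $\sum_i z_ic_i'(p)=0$ and every neighborhood of $p$ contains a point $q\in\mathbb M$ with $z_ic_i(q)>0$ for all $i\in\mathcal U$ with $z_i\ne0$.

In item 2, the rank condition makes $c'_{\mathcal B}$ a basis of $\operatorname{Span}c'_{\mathcal E}$ near $p$ in $\mathbb M$, so the choice of $\mathcal B$ is immaterial. Under (H1) one may take $\mathcal B\supset\mathcal T$, as is done in [3].

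*Remark 1.* Under (H1), the other three lower conditions of [3] imply lower-RCPLD. *Lower-CPLD* requires that each family $c'_{\mathcal T\cup\mathcal N}$, with $\mathcal N\subset\mathcal S\cup\mathcal A$, that is positive-linearly dependent at $p$ be linearly dependent near $p$ in $\mathbb M$. Taking $\mathcal B\supset\mathcal T$, this gives the second requirement of item 2. Applied to $\mathcal B\cup\{i\}$ for each $i\in\mathcal E\setminus\mathcal B$, it also gives the constant rank. *Lower-CRCQ* and *lower-RCRCQ* strengthen lower-CPLD and lower-RCPLD, respectively, by replacing "positive-linearly dependent" with "linearly dependent."

We also need the approximate KKT (AKKT) and positive approximate KKT (PAKKT) conditions.

**Definition 2.2** ([3, Definition 3.1]). A sequence $(p^k,y^k)$ in $\mathbb M\times Y$ is a *lower-AKKT sequence* for $p\in\Omega$ if $p^k\to p$ and $L'(p^k,y^k)\to0$. Put $\gamma_k:=\|(1,\lambda^k,\mu^k)\|_\infty$. The sequence is *lower-PAKKT* if, in addition, for each $i\in\mathcal U$,

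$$y_i^k\,c_i(p^k)>0\quad\text{for large }k \tag{2.2}$$

along every subsequence on which $\gamma_k\to\infty$ and $|y_i^k|/\gamma_k$ has a positive limit.

*Remark 2.* We have made explicit that the sign condition applies along subsequences. The boundedness assertion of [3, Theorem 4.8] requires this reading. Otherwise, for $f=0$ and the constraints $q\le0$, $-q\le0$, one could take $p^k=0$ and let $\mu^k$ alternate between $(0,0)$ and $(k,k)$. The statement about the algorithm, Theorem 3.3, does not depend on this convention.

## 3. Global convergence

We first treat arbitrary sequences and then apply the result to Algorithm 2.1. The following theorem contains Corollary 4.1 and Theorem 4.8 of [3].

**Theorem 3.1.** *Let $(p^k,y^k)$ be a lower-AKKT sequence for $p\in\Omega$.*

*(i) If $p$ satisfies lower-CRSC or lower-RCPLD, then $p$ is a KKT point.*

*(ii) If the sequence is lower-PAKKT and $p$ satisfies lower-QN, then $(y^k)$ is bounded and each of its limit points is a Lagrange multiplier at $p$. In particular, $p$ is a KKT point.*

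*Proof.* Fix one of the three hypotheses and set

$$\mathcal F:=\begin{cases}\mathcal E\cup\mathcal J^-&\text{for lower-CRSC},\\ \mathcal E&\text{for lower-RCPLD},\\ \varnothing&\text{for lower-QN},\end{cases}\qquad \mathcal R:=(\mathcal E\cup\mathcal A)\setminus\mathcal F,\qquad V(q):=\operatorname{Span}c'_{\mathcal F}(q).$$

In each case $\dim V(p^k)=\dim V(p)$ for large $k$. Moreover $V(p)\subset C$, because $\pm c_i'(p)\in C$ for $i\in\mathcal F$. Let $P_k$ and $P$ be the orthogonal projectors onto $V(p^k)^\perp$ and $V(p)^\perp$. By Lemma 1.1, $P_k\to P$. Applying $P_k$ to $L'(p^k,y^k)\to0$ gives

$$\sum_{i\in\mathcal R}\alpha_i^k\,P_kc_i'(p^k)\longrightarrow-Pf'(p), \tag{3.1}$$

with $\alpha_i^k:=y_i^k$. For lower-RCPLD, where $\mathcal R=\mathcal A$, we use Lemma 1.2 to rewrite the same sum with $\alpha^k\ge0$ so that the vectors $P_kc_j'(p^k)$ with $\alpha_j^k>0$ are linearly independent.

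We claim that $(\alpha^k)$ is bounded. If not, pass to a subsequence with $\|\alpha^k\|\to\infty$ and $\alpha^k/\|\alpha^k\|\to z\neq0$, and let $\mathcal J:=\{i\in\mathcal R\mid z_i\ne0\}$. Dividing (3.1) by $\|\alpha^k\|$ and taking limits, we obtain

$$\sum_{i\in\mathcal J}z_i\,c_i'(p)\in V(p),\qquad z_j>0\ \text{ for }j\in\mathcal J\cap\mathcal A. \tag{3.2}$$

Each hypothesis now gives a contradiction.

- *Lower-CRSC.* Here $\mathcal J\subset\mathcal A\setminus\mathcal J^-$. For $j\in\mathcal J$, (3.2) gives $-z_jc_j'(p)\in\sum_{i\in\mathcal J\setminus\{j\}}z_ic_i'(p)+V(p)\subset C$. Hence $j\in\mathcal J^-$, a contradiction.

- *Lower-RCPLD.* By (3.2), $c'_{\mathcal B\cup\mathcal J}(p)$ is positive-linearly dependent. Thus, for large $k$, there is a nontrivial relation among $c'_{\mathcal B\cup\mathcal J}(p^k)$. It involves an index of $\mathcal J$, since $c'_{\mathcal B}(p^k)$ is independent. Applying $P_k$ shows that the vectors $P_kc_j'(p^k)$, $j\in\mathcal J$, are dependent. But $\alpha_j^k>0$ for all $j\in\mathcal J$ and large $k$, which contradicts the choice of $\alpha^k$.

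- *Lower-QN.* Here $V(p)=\{0\}$, so $z$, extended by zeros, lies in $Y\setminus\{0\}$ and satisfies $\sum_iz_ic_i'(p)=0$. If $i\in\mathcal J\cap\mathcal U$, then $\gamma_k\to\infty$ and $|y_i^k|/\gamma_k\to|z_i|/\max_{l\in\mathcal U}|z_l|>0$. As $y_i^k$ eventually has the sign of $z_i$, (2.2) gives $z_ic_i(p^k)>0$ for all such $i$ and large $k$. Since $p^k\in\mathbb M$ and $p^k\to p$, this contradicts lower-QN.

So $(\alpha^k)$ is bounded. Any limit point $\alpha$ has $\alpha_j\ge0$ for $j\in\mathcal R\cap\mathcal A$, and (3.1) yields

$$-f'(p)\in\sum_{i\in\mathcal R}\alpha_i\,c_i'(p)+V(p)\subset C.$$

Thus $p$ is a KKT point. For lower-QN, $y^k$ is $\alpha^k$ extended by zeros and $V(p)=\{0\}$, which gives the remaining assertions of (ii). ∎

It remains to check that the algorithm produces sequences of this kind.

**Lemma 3.2.** *Suppose that Algorithm 2.1 generates an infinite sequence and that $\lim_{k\in K}p^k=p\in\Omega$ for an infinite set $K\subset\mathbb N$. After finitely many terms are discarded, $(p^k,y^k)_{k\in K}$ is a lower-PAKKT sequence for $p$.*

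*Proof.* We have $p^k\in\mathbb M$ and $\mu^k\ge0$, and $L'(p^k,y^k)\to0$ by (2.1). With $\bar y^k:=(\bar\lambda^k,\bar\mu^k)$, Step 2 gives

$$\rho_k\,c_i(p^k)=y_i^k-\bar y_i^k\qquad\text{whenever } i\in\mathcal U\text{ and }y_i^k\ne0. \tag{3.3}$$

Since $(\bar y^k)$ is bounded, $c_i(p^k)$ has the sign of $y_i^k$ whenever $|y_i^k|$ is large. This proves (2.2).

Suppose that $j\in\mathcal I$ and $y_j^k>0$ for infinitely many $k\in K$. For these $k$, (3.3) gives $c_j(p^k)=\nu_j^k\ge-\mu_{\max}/\rho_k$. Either $\rho_k\to\infty$, or the test in Step 3 holds for all large $k$ and hence $\nu^k\to0$. In both cases $c_j(p)\ge0$, so $j\in\mathcal A$. Therefore $y^k\in Y$ for large $k\in K$. ∎

We arrive at the main theorem. Together with Lemma 3.2, it contains Theorems 4.6 and 4.9 of [3]. The last assertion of the latter is understood under lower-QN, as announced in the sentence that introduces it.

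**Theorem 3.3.** *Suppose that Algorithm 2.1 generates an infinite sequence and that $\lim_{k\in K}p^k=p\in\Omega$ for an infinite set $K\subset\mathbb N$. If $p$ satisfies lower-CRSC, lower-RCPLD, or lower-QN, then $p$ is a KKT point of (1.1). Under lower-QN, moreover, $(\eta^k,\lambda^k,\mu^k)_{k\in K}$ is bounded and each of its limit points is a Lagrange multiplier at $p$. If (H1) holds, then $p$ is also a KKT point under lower-CRCQ, lower-CPLD, or lower-RCRCQ.*

*Proof.* Combine Lemma 3.2 with Theorem 3.1, and use Remark 1 for the last assertion. ∎

*Example 1.* The following constraints, from [3, Example 1], satisfy lower-CRSC but not CRSC. For linearly independent $u,v,w\in\mathbb R^n$, let

$$h(q)=u^\top q,\quad H(q)=(u^\top q)^2(v^\top q),\quad G_1(q)=(u^\top q)^2-w^\top q,\quad G_2(q)=w^\top q.$$

On $\mathbb M$ their gradients are $u$, $0$, $-w$, and $w$. At any feasible point, both inequalities belong to $\mathcal J^-$, so $\mathcal R=\varnothing$ and $V(p)=\operatorname{Span}\{u,w\}=C$. The projection removes every multiplier, and (3.1) is already the KKT condition $Pf'(p)=0$.

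*Remark 3.* Neither Theorem 3.1 nor Lemma 3.2 uses (H1). That assumption still matters for carrying out Step 1. For instance, if $n=1$, $f(q)=q$, $h(q)=q^2$, and there are no other constraints, then Step 1 fails as soon as $\epsilon_k<1$.

## 4. Recovering the connection with the intrinsic approach

Although convergence does not require them, the equivalences in Theorems 4.1–4.5 and 4.7 of [3] also have a common short proof.

Assume (H1), and regard (1.1) as a problem on $\mathbb M$ with the constraints indexed by $\mathcal U$. The *intrinsic counterpart* of a condition is obtained by deleting the indices in $\mathcal T$, replacing gradients with Riemannian gradients, and taking balls in the Riemannian distance [3, subsection 2.2]. Recall that LICQ means that $c'_{\mathcal E\cup\mathcal A}(p)$ is linearly independent, and MFCQ means that this family is not positive-linearly dependent.

**Proposition 4.1.** *Assume (H1) and let $p\in\Omega$. Each of the following holds at $p$ if and only if its intrinsic counterpart does: KKT, the existence of a lower-AKKT sequence, the existence of a lower-PAKKT sequence, LICQ, MFCQ, and each of the six lower conditions of subsection 2.2.*

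*Proof.* Let $q\in\mathbb M$. The kernel of $\operatorname{Proj}_q$ is the range of the injective matrix $h'(q)$. Hence, for any $v\in\mathbb R^n$ and scalars $w_i$,

$$\operatorname{Proj}_qv+\sum_{i\in\mathcal U}w_i\operatorname{grad}c_i(q)=0\iff v+h'(q)\eta+\sum_{i\in\mathcal U}w_i\,c_i'(q)=0\ \text{ for some }\eta, \tag{4.1}$$

and this $\eta$ is unique.

Take $v=0$ and $\mathcal N\subset\mathcal U$. By (4.1), deleting $\eta$ is an isomorphism from the linear relations among $c'_{\mathcal T\cup\mathcal N}(q)$ onto those among $(\operatorname{grad}c_i(q))_{i\in\mathcal N}$, and it leaves the other coefficients unchanged. The two families are therefore linearly dependent together and positive-linearly dependent together, and their ranks differ by $t$. In particular, bases containing $c'_{\mathcal T}(p)$ correspond to intrinsic bases, and the nonzero relations in the two versions of QN correspond.

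Taking $q=p$ and $v=c_j'(p)$ shows that the two versions of $\mathcal J^-$ coincide. Since the Riemannian distance induces the subspace topology on $\mathbb M$, the equivalences for all the constraint qualifications follow.

Taking $q=p$ and $v=f'(p)$ gives the equivalence for KKT. Finally, the intrinsic gradient of the Lagrangian is $\operatorname{Proj}_qL'(q,y)$, whose norm is $\min_\eta\|L'(q,(\eta,\lambda,\mu))\|$. No other requirement in Definition 2.2 involves $\eta$, so the sequential conditions correspond as well. ∎

## 5. Conclusions

At a feasible limit point, the convergence results of [3] under lower-CRSC, lower-RCPLD, and lower-QN follow from one argument. The hypothesis determines which gradients are projected out, and it then excludes the relation (3.2) that unbounded remaining coefficients would produce. The argument evaluates the constraints only at the iterates and at their limit, which explains why the hypotheses are needed only on $\mathbb M$. Taking $t=0$ gives a common proof of the corresponding Euclidean results of [4, 7, 8]. As in [3], we assert boundedness of the full dual subsequence only under lower-QN. Boundedness under relaxed forms of quasinormality is studied in [5, 6].
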